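# Matrix-Free HSS Factorization with $\mathcal O(k)$ Matvecs and Global Error Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several algorithms build a rank-$k$ Hierarchically Semi-Separable (HSS) approximation of an $N\times N$ matrix from $\mathcal O(k)$ matrix–vector products (matvecs). None has a proven error bound for inputs that are only approximately HSS, and the published bounds require $\mathcal O(k\log N)$ matvecs. We give a construction that treats many tree levels in one least-squares problem. For any matrix and any fixed $\gamma>0$, it uses $\mathcal O(k)$ matvecs and $\mathcal O(Nk^2)$ flops and returns a factorized approximation of rank $\mathcal O(k)$. Its expected Frobenius error is within a factor $\mathcal O(N^\gamma)$ of the best rank-$k$ HSS error. An adaptive version needs no rank input and meets a prescribed tolerance for the whole matrix. An exact rank-$k$ HSS matrix is recovered with probability one from $5k$ matvecs, and no algorithm can use fewer when $N>6k^2$.

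## 1 Introduction

Discretized integral operators, Schur complements, and covariance matrices often have off-diagonal blocks of low numerical rank. The HSS format represents these blocks with nested bases. When the ranks are at most $k$, it supports a direct factorization in $\mathcal O(Nk^2)$ flops. In many applications, the format must be built from the maps $x\mapsto Ax$ and $x\mapsto A^\top x$ alone, and these matvecs dominate the cost.

Do and Chen [5, Theorem 4.5] recently obtained a rank-adaptive factorization from $\mathcal O(k)$ matvecs, where $k$ is the largest rank their algorithm finds. Their theorem counts operations. It does not bound the error or relate $k$ to a property of $A$, and they name an end-to-end error analysis as the main open step. The obstacle is shared by all methods that carry one sketch up the tree. The bases computed at fine levels depend on the sketch, so the coarser levels no longer see independent Gaussian samples.

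We avoid this obstacle by never resampling a computed basis with the sketch that produced it. For every node, the two global sketches determine a two-sided sketch of the commutator of $A$ with the node's coordinate projector. We use these commutator sketches as the weights of a least-squares problem on the tree. Its minimizer can be compared with a feasible point built from the best HSS approximation, so no independence between levels is needed.

### 1.1 Existing Work

Table 1 compares the closest methods. Here $e_k(A)$ is the Frobenius distance from $A$ to the rank-$k$ HSS matrices.

**Table 1.** Matrix-free constructions and their proven error bounds for arbitrary $A$.

| Method | Matvecs | Adaptive | Error bound |
|---|---|---|---|
| This work | $\mathcal O(k/\gamma)$ | yes | $\mathcal O(N^\gamma)\,e_k(A)$, or $\varepsilon\Vert A\Vert_F$ |
| Do–Chen [5] | $\mathcal O(k)$ | yes | none |
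| Levitt–Martinsson [9]; [15]; [14], carried | $\mathcal O(k)$ | no | none |
| Amsel et al. [1]; [14], resketched | $\mathcal O(k\log N)$ | no | $\mathcal O(\sqrt{\log N})\,e_k(A)$ |
| Halikias–Townsend [7] | $8k+\mathcal O(1)$ | no | exact input only |
| Bhatt et al. [2] (HODLR format) | $\mathcal O(k\log N)$ | yes | $\mathcal O(\varepsilon)\Vert A\Vert_F$ |

**Bottom-up approaches.** Levitt and Martinsson [9] introduced block nullification, which reuses one pair of sketches at all levels. The factorizations in [5, 15] build on it. Amsel et al. [1] prove quasi-optimality by drawing new sketches at every level, and they ask whether $\mathcal O(k)$ matvecs suffice. Yesypenko [14] extends their bound to $\mathcal H^2$ matrices and studies sketch reuse experimentally. Li and Liu [10] use new sketches with level-dependent ranks. Our passage to a reduced matrix in Section 3.4 follows [1, 14].

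**Top-down approaches.** For the non-nested HODLR format, Chen et al. [4] prove near-optimality with a polylogarithmic number of matvecs per unit of rank, and Bhatt et al. [2] control the global error adaptively. Halikias and Townsend [7] recover exact HSS matrices by recursive projection and give lower bounds by counting parameters. They also recover Toeplitz-like matrices by sketching a low-rank displacement, which is the closest precedent we know for our commutator sketches.

### 1.2 Contributions

**An error bound with $\mathcal O(k)$ matvecs.** For every $A$ and $0<\gamma\le1$, we use $\mathcal O(k/\gamma)$ matvecs and $\mathcal O(Nk^2/\gamma)$ flops to factorize an approximation $\hat A$ of HSS rank at most $8k+1$ with
$$\big(\mathbb E\|A-\hat A\|_F^2\big)^{1/2}\le 88\,\gamma^{-1/2}(N/k)^{\gamma}\,e_k(A)$$
(Theorem 3.7). To our knowledge, this is the first error bound for a matrix-free HSS construction whose matvec count does not grow with $N$. It answers the question of [1] only in part, because the factor is $N^\gamma$ rather than $\sqrt{\log N}$.

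**The optimal count for exact recovery.** We recover every rank-$k$ HSS matrix with probability one from $5k$ matvecs, and we prove a matching lower bound (Theorem 3.6). The corresponding results of [5, Theorems 3.9 and 3.10] use $6k$ matvecs. They also assume nonsingular local pivots and successful sketches at the coarse levels. We need neither hypothesis.

**Adaptive ranks with global error control.** Given $\varepsilon$, we return a factorization with $\|A-\hat A\|_F\le\varepsilon\|A\|_F$ with high probability (Theorem 4.1). For bounded ranks, the expected costs have the same order as those in [5, Theorem 4.5], with $k$ now determined in advance by $A$ and $\varepsilon$. In the two-dimensional rank model, the flop count is $\mathcal O(N^{1.5})$ instead of $\mathcal O(N^{1.5}\log N)$. This last saving relies on Strassen multiplication.

### 1.3 Organization and Notation

Section 2 fixes the HSS format and collects three Gaussian estimates. Section 3 treats known ranks, Section 4 selects the ranks from a tolerance, and Section 5 lists what remains open.

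**Notation.** Matrices are real and arithmetic is exact. An SVD or pseudoinverse is charged its usual dense cost. We write $X^\dagger$ for the pseudoinverse and use MATLAB indexing for submatrices. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. Constants are not optimized.

## 2 Background

### 2.1 HSS Tree and Matrix Structure

Let $N=2^Lm$ with $L\ge1$. Halving $\{1,\dots,N\}$ repeatedly gives a binary tree with the root at level $0$ and leaves of size $m$ at level $L$. A node $i$ at level $\ell$ owns a set $\mathcal I_i$ of $n_\ell=N/2^\ell$ indices. We denote its children by $\alpha,\beta$ and its parent by $i^+$. We write $j\preceq i$ if $j$ is $i$ or a descendant of $i$. The off-diagonal blocks of $H$ at $i$ are $H_{ii^c}\equiv H(\mathcal I_i,\mathcal I_i^c)$ and $H_{i^ci}\equiv H(\mathcal I_i^c,\mathcal I_i)$.

**Definition 2.1 (HSS matrix).** A *rank profile* is a sequence $\mathbf k=(k_0,\dots,k_L)$ with $k_0=0$, $k_L=m$, and $1\le k_\ell\le2k_{\ell+1}$ for $0<\ell<L$. The class $\mathrm{HSS}(\mathbf k)$ consists of the matrices $H$ for which $H_{ii^c}$ and $H_{i^ci}$ have rank at most $k_\ell$ at every node $i$ of every level $\ell$. We set
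$$e_{\mathbf k}(A)\equiv\min_{H\in\mathrm{HSS}(\mathbf k)}\|A-H\|_F .$$
When $k_1=\dots=k_L=k$, so that $N=2^Lk$, we write $\mathrm{HSS}(k)$ and $e_k(A)$.

The rank condition at the leaves is vacuous. Hence $\mathrm{HSS}(k)$ is the class that [1, 5] describe with leaves of size $2k$.

We store matrices in a *telescoping form* [9]. In this form, $y=Bx$ is computed by one upward and one downward sweep:
$$b_i=S_ia_i,\qquad h_i=T_if_i+D_ia_i. \tag{2.1}$$
At a leaf, $a_i=x(\mathcal I_i)$ and $h_i=y(\mathcal I_i)$. At other nodes, $a_i=[b_\alpha;b_\beta]$ and $h_i=[f_\alpha;f_\beta]$. At the root, $b_i$ and $f_i$ are empty. The *width* at $i$ is the larger of the lengths of $b_i$ and $f_i$, and it bounds the ranks of $B_{ii^c}$ and $B_{i^ci}$.

The standard HSS generators follow by moving the diagonal blocks of each $D_i$ to the children, starting at the root: $D_\alpha\leftarrow D_\alpha+T_\alpha D_i^{\alpha\alpha}S_\alpha$, and likewise for $\beta$. We then use the ULV factorization [3, 13]. Let $\rho_i$ be the sum of the widths at $i$ and its children, with $m$ added at a leaf. The ULV algorithm factors $B$ into orthogonal and triangular factors using $\mathcal O(\sum_i\rho_i^3)$ flops and $\mathcal O(\sum_i\rho_i^2)$ storage. If $B$ is nonsingular, a solve costs $\mathcal O(\sum_i\rho_i^2)$ flops. No condition on the diagonal blocks is required.

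### 2.2 Gaussian Estimates

**Lemma 2.2.** Let $X$, $W$, and $Q$ be fixed matrices of compatible sizes, where $W$ and $Q$ have orthonormal columns.

(a) If $W$ has $a$ columns and $\Omega$ is Gaussian with $p\ge2a+1$ columns, then $\mathbb E\|X\Omega(W^\top\Omega)^\dagger\|_F^2\le\|X\|_F^2$.

(b) If $p\ge7$, $Q$ has at most $p$ columns, and $\Phi$ is Gaussian with $2p$ columns, then
$$\mathbb E\big[\|(\Phi^\top Q)^\dagger\|_2^2\,\|\Phi^\top X\|_F^2\big]\le60\|X\|_F^2 .$$

(c) If $\Xi$ is Gaussian with $s$ columns, then $\frac12\|X\|_F\le s^{-1/2}\|X\Xi\|_F\le2\|X\|_F$ with probability at least $1-2(3/4)^s$.

*Proof.* (a) Almost surely,
$$X\Omega(W^\top\Omega)^\dagger=XW+X(I-WW^\top)\Omega\,(W^\top\Omega)^\dagger .$$
The matrices $(I-WW^\top)\Omega$ and $W^\top\Omega$ are independent, and $\mathbb E\|(W^\top\Omega)^\dagger\|_F^2=a/(p-a-1)\le1$ by the formula for the mean of an inverse Wishart matrix. The expectation is therefore at most $\|XW\|_F^2+\|X(I-WW^\top)\|_F^2=\|X\|_F^2$.

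(b) A $2p\times p$ Gaussian matrix $\Gamma$ satisfies
$$\Pr\Big\{\|\Gamma^\dagger\|_2\ge\frac{\mathrm e\sqrt{2p}}{p+1}\,u\Big\}\le u^{-(p+1)}\qquad(u\ge1)$$
by [8, Proposition 10.4]. Integration gives $\mathbb E\|\Gamma^\dagger\|_2^4\le(1+\frac4{p-3})(2\mathrm e^2/p)^2\le8\mathrm e^4/p^2$. Deleting columns does not decrease the smallest singular value, so the same bound holds for $\Phi^\top Q$. For $X\neq0$, the ratio $\|\Phi^\top X\|_F^2/\|X\|_F^2$ is a convex combination of $\chi^2_{2p}$ variables. Hence $\mathbb E\|\Phi^\top X\|_F^4\le(4p^2+4p)\|X\|_F^4\le8p^2\|X\|_F^4$. The Cauchy–Schwarz inequality gives the constant $8\mathrm e^2<60$.

(c) For $X\ne0$, the ratio $\|X\Xi\|_F^2/\|X\|_F^2$ is a convex combination of $\chi_s^2$ variables. By Jensen's inequality, its moment generating function is at most that of $\chi_s^2$. The Chernoff bound $(x\mathrm e^{1-x})^{s/2}$ therefore applies to both tails, and it is below $(3/4)^s$ at $x=1/4$ and $x=4$. ∎

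## 3 The Layered Compression and Factorization Framework

This section assumes that the rank profile is known. We divide the tree into *layers* of consecutive levels and compress each layer with one pair of sketches. Sections 3.1–3.3 treat the bottom layer, which consists of levels $\ell,\dots,L$. Its depth is $w=L-\ell\ge1$, and its largest rank is $\kappa\equiv\max(k_\ell,\dots,k_L)$.

Draw independent Gaussian matrices $\Omega\in\mathbb R^{N\times p}$ and $\Phi\in\mathbb R^{N\times q}$ with $p\ge3\kappa$, and form
$$Y=A\Omega,\qquad Z=A^\top\Phi .$$
A subscript $i$ on any of these four matrices selects the rows in $\mathcal I_i$.

### 3.1 Commutator Sketches

Let $P_i$ be the coordinate projector onto $\mathcal I_i$, and define $C_i(X)\equiv P_iX-XP_i$. The only nonzero blocks of $C_i(X)$ are $X_{ii^c}$ and $-X_{i^ci}$. Consequently,
$$C_i(X)=C_\alpha(X)+C_\beta(X),\qquad \sum_{i\text{ in one level}}\|C_i(X)\|_F^2\le2\|X\|_F^2. \tag{3.1}$$
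The sketches determine the $q\times p$ matrices
$$\boxed{\,M_i\equiv\Phi^\top C_i(A)\,\Omega=\Phi_i^\top Y_i-Z_i^\top\Omega_i\,}\tag{3.2}$$
at every node. The diagonal block of $A$ cancels exactly, even when $|\mathcal I_i|\gg p$ and block nullification is unavailable. We evaluate (3.2) at the leaves and use $M_i=M_\alpha+M_\beta$ above them.

For any vector $g$, we have $P_iYg-A(P_i\Omega g)=C_i(A)\Omega g$. Thus, when $M_ig$ is small, we expect the known vector $P_iYg$ to approximate the response of $A$ to the localized input $P_i\Omega g$. The next step writes every input as a sum of such pieces.

### 3.2 Compress One Layer by Least Squares

Fix a node $r$ at level $\ell$, and let $\Lambda_r\equiv I(:,\mathcal I_r)$. Give $r$ a formal parent $r^+$ of its own. The unknowns are matrices $G_i\in\mathbb R^{p\times n_\ell}$, one for each $i\preceq r$ and one for $r^+$. With $\Delta_i\equiv G_i-G_{i^+}$, we solve
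$$\begin{aligned}\text{minimize}\quad&\varphi_r(G)\equiv\sum_{i\preceq r}\|M_i\Delta_i\|_F^2\\ \text{subject to}\quad&\Omega_iG_i=I(\mathcal I_i,\mathcal I_r)\ \text{ for all leaves } i\preceq r,\qquad\operatorname{rank}G_{r^+}\le k_\ell .\end{aligned}\tag{3.3}$$

Given a minimizer, choose $V_r\in\mathbb R^{n_\ell\times k_\ell}$ with orthonormal columns such that $G_{r^+}(I-V_rV_r^\top)=0$. Stack the blocks $Y_iG_i$ over the leaves $i\preceq r$ into a square matrix $\bar B_r$. The output of the layer is
$$B_r\equiv\bar B_r(I-V_rV_r^\top),\qquad B\equiv\operatorname{diag}(B_r),\qquad V\equiv\operatorname{diag}(V_r),$$
where $r$ runs over level $\ell$. Note that $BV=0$. If $\ell=0$, then $G_{r^+}=0$ and $V$ has no columns.

The first lemma expresses the error through the commutators.

**Lemma 3.1.** For every node $r$ at level $\ell$,
$$\big(B-A(I-VV^\top)\big)\Lambda_r=\sum_{i\preceq r}C_i(A)\,\Omega\,\Delta_i\,(I-V_rV_r^\top).$$

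*Proof.* Telescoping along the path from each leaf to $r^+$ gives
$$\sum_{i\preceq r}P_i\Omega\Delta_i=\Lambda_r-P_r\Omega G_{r^+},\qquad\sum_{i\preceq r}P_iY\Delta_i=\Lambda_r\bar B_r-P_rYG_{r^+}.$$
The first identity uses the leaf constraints. Subtract $A$ times the first identity from the second, and multiply on the right by $I-V_rV_r^\top$. The terms containing $G_{r^+}$ vanish. ∎

Next, we construct a feasible point that does not depend on $\Phi$. It is used only in the analysis.

**Lemma 3.2.** Let $H\in\mathrm{HSS}(\mathbf k)$. There are matrices $W_i$, each with at most $3\kappa$ orthonormal columns and depending only on $H$, such that
$$G_i^\star\equiv(W_i^\top\Omega)^\dagger W_i^\top\Lambda_r$$
is almost surely feasible for (3.3) and satisfies $C_i(H)\Omega\Delta_i^\star=0$ for all $i\preceq r$.

*Proof.* Let $\mathcal V_i$ and $\mathcal V_i^c$ be the row spaces of $H_{i^ci}$ and $H_{ii^c}$. We regard them as subspaces of $\mathbb R^N$ supported on $\mathcal I_i$ and $\mathcal I_i^c$, respectively. The row space of $C_i(H)$ is $\mathcal V_i\oplus\mathcal V_i^c$. Let $W_i$ be an orthonormal basis of
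$$\mathcal W_i\equiv\begin{cases}\operatorname{range}(P_i)\oplus\mathcal V_i^c,&i\text{ a leaf},\\ \mathcal V_\alpha\oplus\mathcal V_\beta\oplus\mathcal V_i^c,&i\preceq r\text{ not a leaf},\\ \mathcal V_r\oplus\mathcal V_r^c,&i=r^+.\end{cases}$$
Each of these spaces has dimension at most $3\kappa$.

We claim that the rows of $C_i(H)$ lie in both $\mathcal W_i$ and $\mathcal W_{i^+}$ for every $i\preceq r$. Consider a node $i$ with children $\alpha,\beta$. A row of $H_{\alpha\alpha^c}$ splits into a row of $H_{\beta^c\beta}$ and a row of $H_{ii^c}$, so $\mathcal V_\alpha^c\subseteq\mathcal V_\beta\oplus\mathcal V_i^c$. Hence $\mathcal W_i$ contains the rows of $C_\alpha(H)$. By symmetry it contains those of $C_\beta(H)$, and by (3.1) those of $C_i(H)$. The cases of a leaf and of $r^+$ hold by definition.

Since $p\ge3\kappa$, every $W_i^\top\Omega$ has full row rank almost surely. Therefore,
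$$X\Omega G_i^\star=X\Lambda_r\quad\text{whenever the rows of $X$ lie in }\mathcal W_i .$$
Taking $X=I(\mathcal I_i,:)$ gives the leaf constraints. Taking $X=C_i(H)$ at both $i$ and $i^+$ gives $C_i(H)\Omega\Delta_i^\star=0$. Finally, $\mathcal V_r^c$ is supported off $\mathcal I_r$, so $W_{r^+}^\top\Lambda_r$ has rank $\dim\mathcal V_r\le k_\ell$. ∎

We now bound the error of a layer. As in one-pass low-rank approximation [12], we take $\Phi$ wider than $\Omega$.

**Lemma 3.3.** Let $p=6\kappa+1$ and $q=2p$. For every $A$,
$$\mathbb E\|A(I-VV^\top)-B\|_F^2\le1920\,w\,2^w\,e_{\mathbf k}(A)^2 .$$

*Proof.* Write $A=H+E$ with $H\in\mathrm{HSS}(\mathbf k)$ and $\|E\|_F=e_{\mathbf k}(A)$. Let $Q_i$ be an orthonormal basis of the range of $C_i(A)\Omega$. It has at most $p$ columns and does not depend on $\Phi$. Put $\sigma_i\equiv\|(\Phi^\top Q_i)^\dagger\|_2$. Almost surely, $\Phi^\top Q_i$ has full column rank, and then
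$$\|C_i(A)\Omega\Delta\|_F\le\sigma_i\|M_i\Delta\|_F\quad\text{for every matrix }\Delta .$$
In particular, this holds for the computed $\Delta_i$, however they depend on the sketches.

Lemma 3.1, the Cauchy–Schwarz inequality, and the minimality of $G$ give
$$\big\|(B-A(I-VV^\top))\Lambda_r\big\|_F^2\le\Big(\sum_{i\preceq r}\sigma_i^2\Big)\varphi_r(G)\le\Big(\sum_{i\preceq r}\sigma_i^2\Big)\varphi_r(G^\star).\tag{3.4}$$
By Lemma 3.2, $\varphi_r(G^\star)=\sum_{j\preceq r}\|\Phi^\top X_j\|_F^2$, where $X_j\equiv C_j(E)\Omega\Delta_j^\star$ does not depend on $\Phi$. Condition on $\Omega$ and apply Lemma 2.2(b) to each pair $(i,j)$. The subtree has fewer than $2^{w+1}$ nodes, so the conditional expectation of (3.4) is at most $120\cdot2^w\sum_{j\preceq r}\|X_j\|_F^2$.

Since $\|W_i^\top\Lambda_r\|_2\le1$, Lemma 2.2(a) gives
$$\mathbb E\|X_j\|_F^2\le2\,\mathbb E\|C_j(E)\Omega G_j^\star\|_F^2+2\,\mathbb E\|C_j(E)\Omega G_{j^+}^\star\|_F^2\le4\|C_j(E)\|_F^2 .$$
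Now sum over $r$. The layer has $w+1\le2w$ levels, so (3.1) gives $\sum_j\|C_j(E)\|_F^2\le4w\|E\|_F^2$. The resulting constant is $120\cdot4\cdot4=1920$. ∎

### 3.3 Elimination along the Tree

The matrices $G_i$ are too large to form. They can be represented implicitly by eliminating one node at a time.

**Lemma 3.4.** Suppose $q=\mathcal O(p)$. Almost surely, (3.3) has a minimizer for which $V_r$ and a representation
$$B_r=B_r^0(I-V_rV_r^\top)$$
can be computed in $\mathcal O(p^3)$ flops per node. Here $B_r^0$ is in telescoping form of width at most $p$.

*Proof.* First fix $G_{r^+}$. The problem then separates by columns. Consider one column, with right-hand side $x$ and unknown vectors $g_j$. For a node $i$, let $\psi_i(g)$ be the minimum of $\sum_{j\preceq i}\|M_j(g_j-g_{j^+})\|_2^2$ subject to $g_{i^+}=g$ and to $\Omega_jg_j=x(\mathcal I_j)$ at the leaves $j\preceq i$. We show by induction that
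$$\psi_i(g)=\|K_ig-b_i\|_2^2+c_i(x),\qquad b_i=S_ia_i,$$
where $a_i$ is as in (2.1). The matrices $K_i$ and $S_i$ do not depend on $x$, and $K_i$ has full row rank and at most $p$ rows.

At a leaf, $\Omega_i$ has full row rank almost surely. The feasible vectors are $g_i=\Omega_i^\dagger a_i+(I-\Omega_i^\dagger\Omega_i)u$ with $u\in\mathbb R^p$, and we minimize $\|M_i(g_i-g)\|_2^2$ over $u$. At any other node, we set $g_i=u$ and minimize
$$\|M_i(u-g)\|_2^2+\|K_\alpha u-b_\alpha\|_2^2+\|K_\beta u-b_\beta\|_2^2 .$$
Both objectives have the form $\|Fu-F'g-F''a_i\|_2^2$, with matrices of order $\mathcal O(p)$ that do not depend on $x$. A minimizer is $u=F^\dagger(F'g+F''a_i)$.

Let $\Pi\equiv I-FF^\dagger$, and let $Q$ be an orthonormal basis of the range of $\Pi F'$. The minimum is
$$\|\Pi(F'g+F''a_i)\|_2^2=\|Q^\top\Pi F'g+Q^\top\Pi F''a_i\|_2^2+\|(I-QQ^\top)\Pi F''a_i\|_2^2 .$$
This proves the claim with $K_i=Q^\top\Pi F'$ and $S_i=-Q^\top\Pi F''$. Each node costs $\mathcal O(p^3)$ flops, and the minimizing $g_i$ is a linear function of $g_{i^+}$ and $a_i$.

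It remains to choose $G_{r^+}$. Let $R_r$ be the matrix of the map $x\mapsto b_r$. We form it by multiplying the $S_i$ from $r$ downward, at $\mathcal O(p^3)$ flops per node. The remaining objective is $\|K_rG_{r^+}-R_r\|_F^2$ plus a constant. Since $K_r$ has full row rank, the Eckart–Young theorem gives the minimizer
$$G_{r^+}=K_r^\dagger R_rV_rV_r^\top,$$
where $V_r$ holds $k_\ell$ leading right singular vectors of $R_r$. This SVD costs $\mathcal O(n_\ell p^2)$ flops, which is $\mathcal O(p^3)$ per leaf.

Let $B_r^0$ map $x$ to the stacked vectors $Y_ig_i$ obtained with $g_{r^+}=0$. This map has the form (2.1), with $f_i=g_{i^+}$ for $i\ne r$. By linearity, $\bar B_r-B_r^0$ is a left multiple of $G_{r^+}$, so it is annihilated by $I-V_rV_r^\top$. ∎

### 3.4 Reduced Matrix Structure

Applying the same procedure to $A^\top$ gives block-diagonal matrices $U$ and $B'$ with $B'U=0$ and $B'\approx A^\top(I-UU^\top)$. The part of $A$ that remains is
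$$A_1\equiv U^\top AV .$$
It is indexed by levels $0,\dots,\ell$, with leaves of size $k_\ell$. One matvec with $A_1$ or $A_1^\top$ requires one with $A$ or $A^\top$. Given an approximation $\hat A_1$ of $A_1$, we set
$$\boxed{\,\hat A\equiv B+B'^\top VV^\top+U\hat A_1V^\top .}\tag{3.5}$$
The next lemma adapts [1, Lemma 3.4] and [14, Proposition 3.2].

**Lemma 3.5.** The reduced matrix satisfies $e_{(k_0,\dots,k_\ell)}(A_1)\le e_{\mathbf k}(A)$, and
$$\|A-\hat A\|_F^2\le\|A(I-VV^\top)-B\|_F^2+\|A^\top(I-UU^\top)-B'\|_F^2+\|A_1-\hat A_1\|_F^2 .$$
If $\hat A_1$ is in telescoping form, then so is $\hat A$. Its widths are those of $\hat A_1$ at levels up to $\ell$ and at most $p+2k_\ell$ at deeper levels. Assembling it costs $\mathcal O(p^3)$ flops per node of the layer.

*Proof.* Let $H\in\mathrm{HSS}(\mathbf k)$. Each off-diagonal block of $U^\top HV$ is the corresponding block of $H$ multiplied on both sides, so its rank is no larger. Also $\|U^\top(A-H)V\|_F\le\|A-H\|_F$. This proves the first claim.

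Next,
$$A-\hat A=\big[A(I-VV^\top)-B\big]+\big[(I-UU^\top)A-B'^\top\big]VV^\top+U(A_1-\hat A_1)V^\top .$$
The rows of the first term are orthogonal to the range of $V$, and the rows of the other two lie in it. The columns of the second term are orthogonal to the range of $U$, and those of the third lie in it. The three terms are therefore mutually orthogonal, which gives the inequality.

Finally, let $x'=V^\top x$ and $y'=\hat A_1x'$. Then
$$(\hat Ax)(\mathcal I_r)=B_r^0\,x(\mathcal I_r)+F_rx'_r+U_ry'_r,\qquad F_r\equiv(B_r'^\top-B_r^0)V_r .$$
The matrix $F_r$ is formed by applying telescoping forms and their transposes to $k_\ell$ vectors. Below $r$, append to the upward vector $b_i$ the contribution of $\mathcal I_i$ to $x'_r$, and append $x'_r$ and $y'_r$ to the downward vector. At $r$, add the two contributions to obtain $x'_r$, and apply the leaf operations of $\hat A_1$. The result has the form (2.1) with the stated widths. ∎

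### 3.5 Entire Algorithm and Complexity

**Algorithm 3.1 (fixed-rank compression and factorization).** The inputs are matvec access to $A$, a profile $\mathbf k$, and a layer depth $w$.

1. Take the bottom layer, of depth $\min(w,L)$, and set $p=6\kappa+1$.
2. Draw new Gaussian matrices $\Omega,\Phi$ with $2p$ columns each, and form $A\Omega$ and $A^\top\Phi$.
3. Compute $V,B$ by solving (3.3) for $A$ with the test matrices $\Omega(:,1{:}p)$ and $\Phi$.
4. If the layer contains the root, set $\hat A=B$. Otherwise, compute $U,B'$ by solving (3.3) for $A^\top$ with $\Phi(:,1{:}p)$ and $\Omega$. Apply steps 1–4 to $U^\top AV$, and assemble (3.5).
5. Compute the ULV factorization of $\hat A$.

For exact HSS input, a single layer suffices and no oversampling is needed.

**Theorem 3.6 (Exact recovery).** Let $N=2^Lk$.

(a) For every $A\in\mathrm{HSS}(k)$, solving (3.3) with $\ell=0$, $p=3k$, and $q=2k$ gives $B=A$ with probability one. Recovery and factorization take $5k$ matvecs in total and $\mathcal O(Nk^2)$ flops.

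(b) If $N>6k^2$, then for every measurable algorithm that uses at most $5k-1$ matvecs with $A$ and $A^\top$, there is an $A\in\mathrm{HSS}(k)$ on which it fails with probability one. The algorithm may be adaptive and randomized.

*Proof.* (a) Lemma 3.2 with $H=A$ gives a feasible point with objective value zero. Every minimizer therefore has $\Phi^\top C_i(A)\Omega\Delta_i=0$ for all $i$. The range of $C_i(A)$ is a fixed space of dimension at most $2k$, so $\Phi^\top$ is almost surely injective on it. Hence $C_i(A)\Omega\Delta_i=0$, and Lemma 3.1 gives $B=A$. The cost follows from Lemma 3.4 and Section 2.1, since the tree has $\mathcal O(N/k)$ nodes.

(b) We first construct a large family in $\mathrm{HSS}(k)$. Set $\tilde U_i=\tilde V_i=I_k$ at the leaves. At every other nonroot node, set
$$\tilde U_i=[\tilde U_\alpha;\ \tilde U_\beta X_i],\qquad\tilde V_i=[\tilde V_\alpha;\ \tilde V_\beta X_i'].$$
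For each ordered pair of siblings, set $A(\mathcal I_i,\mathcal I_j)=\tilde U_i\Theta_{ij}\tilde V_j^\top$. The leaf diagonal blocks and the $k\times k$ matrices $X_i,X_i'$ are arbitrary, and each $\Theta_{ij}$ is an arbitrary invertible $k\times k$ matrix. The bases are nested, so $A\in\mathrm{HSS}(k)$. With $n=N/k$, the number of parameters is
$$\big(n+2(n-2)+2(n-1)\big)k^2=5Nk-6k^2>N(5k-1).$$

This parametrization is injective. Let $\iota(i)$ denote the first $k$ indices of $\mathcal I_i$. The first $k$ rows of each $\tilde U_i$ and $\tilde V_i$ form $I_k$, so $\Theta_{ij}=A(\iota(i),\iota(j))$. If $\beta$ is the second child of $i$ and $j$ is the sibling of $i$, then $A(\iota(\beta),\iota(j))=X_i\Theta_{ij}$ and $A(\iota(j),\iota(\beta))=\Theta_{ji}X_i'^\top$. These equations determine $X_i$ and $X_i'$.

Now consider any injective analytic family of matrices, parametrized by an open subset of $\mathbb R^d$. We claim that a deterministic algorithm with $t<d/N$ matvecs recovers the matrix only on a null set of parameters. For $t=0$, it succeeds on at most one point. For $t>0$, the reply to the first query is an analytic map into $\mathbb R^N$. Outside a closed null set, its Jacobian has locally constant rank. The constant rank theorem covers the remaining parameters by countably many analytic charts, in which the fibers of the map are coordinate planes of dimension at least $d-N>N(t-1)$. On each fiber, the first reply is fixed and $t-1$ queries remain, so the algorithm succeeds on a null subset by induction. Fubini's theorem proves the claim.

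A second application of Fubini's theorem, over the random seed, shows that a randomized algorithm fails with probability one on almost every member of the family. ∎

We now turn to arbitrary input. Number the layers $j=1,\dots,J$ from the bottom. Let $L_j$ be the deepest level of layer $j$, and let $\kappa_j$ be its largest rank.

**Theorem 3.7 (Error and complexity for arbitrary matrices).** For every $A\in\mathbb R^{N\times N}$, Algorithm 3.1 returns a factorized matrix $\hat A$ with
$$\mathbb E\|A-\hat A\|_F^2\le3840\,L\,2^w\,e_{\mathbf k}(A)^2. \tag{3.6}$$
It uses $\sum_j(12\kappa_j+2)$ matvecs with each of $A$ and $A^\top$, and
$$\mathcal O\Big(\sum_j2^{L_j}\kappa_j^3\Big)+\mathcal O\Big(\sum_{j'<j}\kappa_j\,2^{L_{j'}}\kappa_{j'}^2\Big)\tag{3.7}$$
further flops. The storage is $\mathcal O(\sum_j2^{L_j}\kappa_j^2)$, as is the cost of a solve when $\hat A$ is nonsingular.

In particular, for uniform rank $k$, $0<\gamma\le1$, and $w=\lceil\gamma L\rceil$, the algorithm uses at most $\lceil1/\gamma\rceil(12k+2)$ matvecs with each operator, $\mathcal O(Nk^2/\gamma)$ flops, and $\mathcal O(Nk)$ storage. The output has HSS rank at most $8k+1$ and satisfies
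$$\big(\mathbb E\|A-\hat A\|_F^2\big)^{1/2}\le88\,\gamma^{-1/2}(N/k)^\gamma\,e_k(A).$$

*Proof.* Condition on the layers below layer $j$. The current reduced matrix is then fixed, and by Lemma 3.5 its best approximation error is at most $e_{\mathbf k}(A)$. Each of the two calls in layer $j$ uses a pair of independent Gaussian matrices, so Lemma 3.3 applies to each. Their squared errors add by Lemma 3.5, so the calls need not be independent of each other. A layer of depth $w_j\le w$ thus contributes at most $3840\,w_j2^we_{\mathbf k}(A)^2$ in expectation. Since $\sum_jw_j=L$, we obtain (3.6).

Layer $j$ has fewer than $2^{L_j+1}$ nodes, and its widths are at most $8\kappa_j+1$. Lemmas 3.4 and 3.5 and the ULV factorization give the first term of (3.7), the storage, and the solve cost. The second term counts the work of passing the $\mathcal O(\kappa_j)$ test and sample columns of layer $j$ through the bases of each earlier layer $j'$.

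For uniform rank, $J\le\lceil1/\gamma\rceil$ and $\sum_j2^{L_j}=\mathcal O(N/k)$. Moreover, $2^w\le2(N/k)^\gamma$ and $L\le(N/k)^\gamma/\gamma$. Substitution gives the stated bounds, since $\sqrt{7680}<88$. ∎

**Remark 3.8.** With $w=L$, the algorithm uses a single batch of Gaussian matvecs, as in [9], and (3.6) is a stability bound that is polynomial in $N$. With $w=1$, it has the same order of error and matvec count as [1].

If the output must have rank exactly $k$, one can apply the explicit greedy truncation of [1, Theorem 3.1] to $\hat A$. This uses no further matvecs and has error at most $\sqrt{2L}\,e_k(\hat A)$. Since $e_k(\hat A)\le e_k(A)+\|A-\hat A\|_F$, the overall factor grows by $\mathcal O(\sqrt L)$, which a smaller $\gamma$ absorbs.

## 4 Adaptive-Rank Factorization with Global Error Control

We now replace the rank input by a tolerance $\varepsilon$ and a failure probability $\delta\le1/10$. Let $N=2^d$, and let the tree extend down to single indices.

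### 4.1 Trial Profiles and Stopping Test

We consider the two rank models of [5], each with an unknown scale $\theta\in\{1,2,4,\dots\}$. For $\ell\ge1$, the trial profiles and layer depths are:

- **One-dimensional model:** $k_\ell=\min(n_\ell,\theta)$ and $w=\lceil\gamma d\rceil$.
- **Two-dimensional model:** $k_\ell=\min(n_\ell,\theta\lceil\sqrt{n_\ell}\rceil)$ and $w=1$.

In each trial, we cut the tree at the first level $L\ge1$ with $k_L=n_L$. The rank conditions below this level are vacuous, and the remaining sequence is a rank profile. Write $e^{(\theta)}(A)$ for its best approximation error, which is nonincreasing in $\theta$.

The stopping test is the standard Gaussian estimate of the relative error [2, 6], applied to the complete approximation.

**Algorithm 4.1 (adaptive-rank factorization).** For $t=0,1,2,\dots$:

1. Run Algorithm 3.1 with scale $\theta=2^t$ to obtain $\hat A$.
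2. Draw a new Gaussian matrix $\Xi$ with $s_t=3(t+3+\lceil\log_2(1/\delta)\rceil)$ columns.
3. If $\|A\Xi-\hat A\Xi\|_F\le\frac\varepsilon4\|A\Xi\|_F$, return $\hat A$ and its factorization.

### 4.2 Accuracy and Complexity

Let $\lambda\equiv(3840\,d\,2^w)^{1/2}$, and let $\theta_\star$ be the least scale with
$$e^{(\theta_\star)}(A)\le\frac{\varepsilon\|A\|_F}{80\lambda}. \tag{4.1}$$
This scale is a property of $A$ and the input parameters, not of a particular run. In the one-dimensional model, $\lambda=\mathcal O(\gamma^{-1/2}N^\gamma)$. In the two-dimensional model, $\lambda=\mathcal O(\sqrt{\log N})$.

**Theorem 4.1 (Accuracy and complexity of the adaptive factorization).** For every $A$, Algorithm 4.1 terminates almost surely. With probability at least $1-\delta$, its output satisfies
$$\|A-\hat A\|_F\le\varepsilon\|A\|_F. \tag{4.2}$$
If (4.2) holds and $\eta\equiv\varepsilon\|A\|_F\|A^{-1}\|_2<1$, then $\hat A$ is nonsingular, and for every $f$ the factorized solution $\tilde x=\hat A^{-1}f$ satisfies
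$$\|\tilde x-A^{-1}f\|_2\le\frac{\eta}{1-\eta}\|A^{-1}f\|_2 .$$
For fixed $\delta$, the expected costs are as follows.

(a) In the one-dimensional model, with $k=\theta_\star$, the algorithm uses $\mathcal O(k/\gamma)$ matvecs and $\mathcal O(Nk^2/\gamma)$ flops. The storage and solve cost are $\mathcal O(Nk)$.

(b) In the two-dimensional model, it uses $\mathcal O(\theta_\star\sqrt N)$ matvecs and $\mathcal O(\theta_\star^3N^{1.5})$ flops when the bases are applied by Strassen multiplication. The storage and solve cost are $\mathcal O(\theta_\star^2N\log N)$.

*Proof.* Call trial $t$ *reliable* if the estimate in Lemma 2.2(c) holds for both $A$ and $A-\hat A$. Since $\Xi$ is independent of $\hat A$, a trial is unreliable with probability at most $4(3/4)^{s_t}\le\delta2^{-t-1}$. In a reliable trial, passing the test implies (4.2), and $\|A-\hat A\|_F\le\varepsilon\|A\|_F/16$ implies passing. A union bound over $t$ proves (4.2).

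For $\theta\ge N/2$, we have $e^{(\theta)}(A)=0$. Then (3.6) gives $\hat A=A$ almost surely, and the test passes. Hence the algorithm terminates.

If $\eta<1$, then $\|A^{-1}(A-\hat A)\|_2\le\eta$, so $\hat A$ is nonsingular. The bound on the solution follows from $\tilde x-A^{-1}f=A^{-1}(A-\hat A)\tilde x$.

For $\theta\ge\theta_\star$, equations (3.6) and (4.1) and Markov's inequality give
$$\Pr\{\|A-\hat A\|_F>\varepsilon\|A\|_F/16\}\le(16/80)^2=1/25 .$$
Such a trial therefore fails the test with probability at most $1/25+\delta/2<1/10$, independently of the earlier trials. The scale $2^u\theta_\star$ is thus reached with probability at most $10^{-u}$. Each cost bound in (a) and (b) grows by a factor between $2$ and $8$ when $\theta$ doubles, and $\sum_u8^u10^{-u}<\infty$. It therefore suffices to prove these bounds for one trial with scale $\theta$.

The test uses $s_t=\mathcal O(\theta)$ matvecs and as many applications of $\hat A$, which is within both sets of bounds. Part (a) then follows from Theorem 3.7, since there are at most $\lceil1/\gamma\rceil$ layers.

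For (b), put $\nu_\ell\equiv\theta\lceil\sqrt{n_\ell}\rceil=\mathcal O(\theta\sqrt{N/2^\ell})$. The layer consisting of levels $\ell$ and $\ell+1$ has largest rank at most $\nu_\ell$. By Theorem 3.7, the matvec count, the local work, and the storage are, up to constants,
$$\sum_\ell\nu_\ell=\mathcal O(\theta\sqrt N),\qquad\sum_\ell2^\ell\nu_\ell^3=\mathcal O(\theta^3N^{1.5}),\qquad\sum_\ell2^\ell\nu_\ell^2=\mathcal O(\theta^2N\log N).$$

It remains to improve the second term of (3.7). The layer with top level $\ell'$ passes $\mathcal O(\nu_{\ell'})$ columns, in one batch, through the bases at each level $\ell>\ell'$. These bases consist of $2^\ell$ blocks of order $\mathcal O(\nu_\ell)$, and $\nu_\ell\le\nu_{\ell'}$. Split the batch into groups of $\nu_\ell$ columns and use Strassen's algorithm [11], whose exponent is $\omega=\log_27<3$. The cost at level $\ell$ is
$$\mathcal O\big(2^\ell\,\nu_{\ell'}\,\nu_\ell^{\omega-1}\big)=\mathcal O\big(\nu_{\ell'}\,\theta^{\omega-1}N\,n_\ell^{(\omega-3)/2}\big).$$
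The $n_\ell$ are distinct powers of two, so the sum over $\ell$ is $\mathcal O(\nu_{\ell'}\theta^{\omega-1}N)$. The sum over $\ell'$ is then $\mathcal O(\theta^\omega N^{1.5})$. ∎

With classical multiplication, the flop count in (b) regains the factor $\log N$ of [5], and all other conclusions are unchanged.

The factor $\lambda$ affects the rank but not the delivered accuracy. For example, suppose $e_k(A)\le\mathrm e^{-k/\tau}\|A\|_F$ for some $\tau\ge1$. Then $\theta_\star=\mathcal O(\tau\log(80\lambda/\varepsilon))$ in (a). For fixed $\gamma$ and $\varepsilon\le N^{-\gamma}$, this is $\mathcal O(\tau\log(1/\varepsilon))$, the same order as the rank that this decay rate prescribes for accuracy $\varepsilon$.

## 5 Conclusions

Commutator sketches let one pair of Gaussian test matrices serve many levels of an HSS tree with a provable error. They yield exact recovery from the optimal number of matvecs, an approximation bound for arbitrary matrices from $\mathcal O(k)$ matvecs, and an adaptive factorization that controls the error of the whole matrix.

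Three limitations remain. First, we do not know whether $\mathcal O(k)$ matvecs can achieve a polylogarithmic approximation factor. The factor $2^w$ enters only through the Cauchy–Schwarz step in (3.4), which allows the errors of all nodes in a subtree to align. Second, unlike [5], we factorize after compressing and adapt one scale for the whole profile rather than a rank for each level. Third, the analysis assumes exact arithmetic, and we report no numerical experiments. The behavior of the elimination in Lemma 3.4 under rounding has yet to be studied.
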